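# Nonlinear Complementarity as Unconstrained Minimization in Fewer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The implicit Lagrangian of Mangasarian and Solodov converts a nonlinear complementarity problem in $n$ variables into an unconstrained minimization problem in $n$ variables. We show that $k$ variables suffice when the mapping is a monotone affine mapping plus a term $C^Th(Cz)$, where $C$ has $k$ rows and $h$ is arbitrary. The only further assumption is consistency of a linear system, which holds for every feasible problem. Every mapping has this form with $C=I$ and zero affine part, and that choice gives back the implicit Lagrangian. For a linear complementarity problem, $k$ can be taken as the number of negative eigenvalues of the symmetric part of the matrix. For $n\ge 2k$, an example shows that no continuous reduction with convex fibers can use fewer variables. The new function is the value of a convex quadratic program. For any penalty parameter above one it is nonnegative, vanishes exactly at the images of the solutions under $C$, and is differentiable wherever $h$ is. A stationary point is a zero if the corresponding Jacobian is a P-matrix. A second function needs only a $P_0$-matrix, given strict feasibility or one more variable. The first construction also extends to inclusions with any maximal monotone operator on $R^k$.

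## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem [3, 6] asks for a $z$ in $R^n$ with

$$F(z)\ge 0,\quad z\ge 0,\quad zF(z)=0.\tag{1.1 NCP}$$

Its solution set will be called $S$. One way to attack it is through the constrained problem

$$\min_z\{zF(z)\mid F(z)\ge0,\ z\ge 0\},\tag{1.2 MP}$$

which is a convex quadratic program when $F$ is affine and monotone. Another is through the implicit Lagrangian

$$M_0(z,\alpha):=zF(z)+\frac1{2\alpha}\Big(\|(z-\alpha F(z))_+\|^2-\|z\|^2+\|(F(z)-\alpha z)_+\|^2-\|F(z)\|^2\Big).\tag{1.3}$$

Mangasarian and Solodov [19, Theorem 2.1] proved that for every $F$ and every $\alpha>1$ this function is nonnegative on $R^n$ and has zero set $S$. It is differentiable when $F$ is.

Much has been added since. The function $M_0$ is equivalent to the squared natural residual [18]. Its stationary points solve the NCP when the Jacobian is positive definite [25] or a P-matrix [12], and a necessary and sufficient condition appears in [5]. For the Fischer–Burmeister function a $P_0$-matrix is enough [7]. Under the name D-gap function, $M_0$ has been extended to closed convex sets [21, 26] and to subdifferentials of convex functions [23]. All these functions keep the full number of variables, however slightly $F$ departs from a monotone affine mapping.

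We shall keep only the variables responsible for that departure. Write

$$F(z)=Qz+q+C^Th(Cz),\tag{1.4}$$

where $Q$ is positive semidefinite, not necessarily symmetric, $C$ is a $k\times n$ matrix, and $h:R^k\to R^k$ is arbitrary. The choice $Q=0$, $q=0$, $C=I$, $h=F$ is always available, but $k$ can be much smaller than $n$. In traffic assignment, for instance, $z$ contains path flows and $Cz$ link flows [1]. Put

$$s=s(z,v):=Qz+q+C^Tv,\qquad X:=\{(z,v)\in R^n\times R^k\mid z\ge0,\ s(z,v)\ge0\}.\tag{1.5}$$

If $z$ is feasible for MP, then $(z,h(Cz))\in X$. Hence the NCP has no solution when the polyhedron $X$ is empty. For $X\ne\emptyset$ and $\alpha>1$ define

$$E(a,b):=\frac\alpha2\big(\|a\|^2+\|b\|^2\big)-ab,\tag{1.6}$$

$$\Psi(x,w):=\min_{(z,v)\in X}\ \big\{z\,s(z,v)+E(x-Cz,\ w-v)\big\},\tag{1.7}$$

and the *reduced implicit Lagrangian*

$$M(x,\alpha):=\Psi(x,h(x)),\qquad x\in R^k.\tag{1.8}$$

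For $k=0$, problem (1.7) is MP. For $Q=0$, $q=0$, $C=I$, the function (1.8) is exactly (1.3). We show that the theorem of [19] holds for every decomposition (1.4) with $X\neq\emptyset$, in $k$ variables and with the same range of $\alpha$ (Theorem 2.1). The eliminated variables need not be unique or bounded.

Confining a search to the nonconvex directions is an established idea in global optimization [15, 24]. Eliminating variables by composing a monotone operator with a linear mapping is also known [22], and leads in general to a multivalued problem. The smoothing effect of infimal convolution is classical [16]. What appears to be new is that the particular quadratic (1.6) produces the implicit Lagrangian and carries its properties through the elimination.

Section 2 proves the main theorem, shows that the number of variables is in a precise sense best possible, and extends the residual bounds and the P-matrix theorem to $M(x,\alpha)$. Section 3 constructs a function $N(x,\alpha)$ that has the $P_0$ property of the Fischer–Burmeister function in at most $k+1$ variables. Section 4 treats maximal monotone operators, and Section 5 closes with two questions.

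A word on notation. Juxtaposition of vectors denotes the scalar product, $\|\cdot\|$ is the 2-norm, $z_+$ has components $\max\{z_i,0\}$, and $e$ is a vector of ones. The Jacobian of $h$ is $\nabla h$, and $\nabla M$, $\nabla N$ are gradients with respect to $x$. We write

$$J(x):=Q+C^T\nabla h(x)C,\tag{1.9}$$

which equals $\nabla F(z)$ whenever $Cz=x$. A P-matrix ($P_0$-matrix) has positive (nonnegative) principal minors. If $A$ is a P-matrix and $d_i(A^Td)_i\le0$ for all $i$, then $d=0$. A $P_0$-matrix plus a positive diagonal matrix is nonsingular [3]. Finally, the Hessian of $E$ has eigenvalues $\alpha\pm1$, so $E$ is positive definite and $\|\nabla E\|^2\le2(\alpha+1)E$.

## 2. Properties of the Reduced Implicit Lagrangian $M(x,\alpha)$

Since $zs=zQz+qz+(Cz)v$, the products of $Cz$ and $v$ cancel in the objective of (1.7). Completing squares gives

$$zs+E(x-Cz,w-v)=K(x,w)+zQz+qz+\frac\alpha2\Big\|Cz-x+\frac w\alpha\Big\|^2+\frac\alpha2\Big\|v-w+\frac x\alpha\Big\|^2,\tag{2.1}$$

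where $K(x,w):=xw-(\|x\|^2+\|w\|^2)/(2\alpha)$. Positive semidefiniteness of $Q$ also gives, for any two pairs $(z,v)$ and $(z',v')$,

$$(z-z')(s-s')\ge(Cz-Cz')(v-v').\tag{2.2}$$

Throughout the proofs we abbreviate

$$a:=x-Cz,\qquad b:=w-v,\qquad(\xi,\eta):=\nabla E(a,b)=(\alpha a-b,\ \alpha b-a).\tag{2.3}$$

The main result follows.

**2.1 Theorem** Let $F$ have the form (1.4), let $X\ne\emptyset$ and let $\alpha>1$.

(i) Problem (1.7) is a solvable convex quadratic program, and $M(\cdot,\alpha)$ is nonnegative on $R^k$. It vanishes at $x$ if and only if $x=Cz$ for some $z\in S$. In that case the $z$-components of the solutions of (1.7), with $w=h(x)$, form exactly the set $\{z\in S\mid Cz=x\}$, which is therefore convex.

(ii) $\Psi$ is differentiable, and $\nabla\Psi$ is Lipschitz continuous with constant $\alpha+1$. If $h$ is differentiable at $x$, then so is $M(\cdot,\alpha)$, and

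$$\nabla M(x,\alpha)=\xi+\nabla h(x)^T\eta,\tag{2.4}$$

where $(\xi,\eta)$ is computed from any solution of (1.7) with $w=h(x)$.

(iii) If $Q=0$, $q=0$ and $C=I$, then $M=M_0$.

**Proof** (i) The objective is convex in $(z,v)$ by (2.1), and it is nonnegative on $X$. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there [10]. For $w=h(x)$, the objective vanishes at $(z,v)\in X$ exactly when

$$zs=0,\qquad Cz=x,\qquad v=h(x).$$

The last two equalities give $s=F(z)$, so $z\in S$. Conversely, if $z\in S$ and $Cz=x$, then $(z,h(x))$ lies in $X$ and satisfies all three equalities.

(ii) By (2.1), $\Psi-K$ is the infimum over $(z,v)\in X$ of a function jointly convex in $(x,w,z,v)$. Hence $\Psi-K$ is convex. Since $E$ is quadratic, $\Psi-E$ is an infimum of affine functions of $(x,w)$ and is concave. The Hessian of $K$ has eigenvalues $\pm1-1/\alpha$. It follows that

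$$\Psi+\tfrac{\alpha+1}2\|\cdot\|^2\ \text{ is convex},\qquad\Psi-\tfrac{\alpha+1}2\|\cdot\|^2\ \text{ is concave}.$$

Every mollification of $\Psi$ therefore has a Hessian of norm at most $\alpha+1$. Passing to the limit shows that $\Psi$ has a gradient with Lipschitz constant $\alpha+1$.

Let $(z,v)$ solve (1.7) at $(x,w)$. The function $(x',w')\mapsto zs+E(x'-Cz,w'-v)$ majorizes $\Psi$ and equals it at $(x,w)$. Thus $\nabla\Psi(x,w)=(\xi,\eta)$, and the chain rule gives (2.4).

(iii) Here $X=R^n_+\times R^n_+$. The last two terms of (2.1) have minimum values $\|(w-\alpha x)_+\|^2/(2\alpha)$ and $\|(x-\alpha w)_+\|^2/(2\alpha)$. Setting $w=F(x)$ gives (1.3). $\square$

For an affine mapping a decomposition can be read off from the spectrum.

**2.2 Corollary** Let $F(z)=Az+q$, let MP be feasible, and let $A+A^T$ have $k$ negative eigenvalues, counted with multiplicity. Then Theorem 2.1 applies with this $k$, and $M(\cdot,\alpha)$ has a Lipschitz continuous gradient on $R^k$.

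**Proof** Write $(A+A^T)/2$ as a positive semidefinite matrix minus $C^TC$, where $C$ has $k$ rows. Take $Q=A+C^TC$ and $h(x)=-x$. $\square$

In Theorem 2.1 the retained variables depend continuously on the solution, and the solutions that share these variables are recovered as a convex set. No reduction with these two features can do better in general.

**2.3 Proposition** Let $1\le k\le n/2$. There is a solvable linear complementarity problem in $R^n$, with a symmetric matrix having exactly $k$ negative eigenvalues, such that every continuous mapping $\pi:S\to R^{k-1}$ has a nonconvex fiber $\pi^{-1}(x)$.

**Proof** Let $F_i(z)=z_{k+i}$ and $F_{k+i}(z)=z_i$ for $i\le k$, and let $F_j(z)=z_j$ for $j>2k$. The matrix has $k$ eigenvalues equal to $-1$, and the rest equal $1$. The solutions are the points $z(u):=(u_+,(-u)_+,0)$, $u\in R^k$.

By the Borsuk–Ulam theorem, some unit vector $u$ satisfies $\pi(z(u))=\pi(z(-u))$. At the midpoint $z$ of these two solutions, $zF(z)=\|u\|^2/2>0$. So the midpoint is not in $S$. $\square$

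The residual bounds of Luo, Mangasarian, Ren and Solodov [18] survive the reduction with constants that depend on $\alpha$ alone.

**2.4 Theorem** Under the assumptions of Theorem 2.1, for each $x\in R^k$ the linear complementarity problem with mapping

$$z\mapsto(Q+C^TC)z+q+C^T(h(x)-x)\tag{2.5}$$

has a solution $\bar z$. The vector $r(x):=x-C\bar z$ does not depend on the solution chosen, and

$$\Big(1-\frac1\alpha\Big)\|r(x)\|^2\le M(x,\alpha)\le(\alpha-1)\|r(x)\|^2.\tag{2.6}$$

**Proof** Suppose that the problem is infeasible. By the Farkas lemma there is a $\lambda\ge0$ with

$$(Q+C^TC)^T\lambda\le0,\qquad\lambda\big(q+C^T(h(x)-x)\big)<0.$$

Multiplying the first inequality by $\lambda$ gives $C\lambda=0$. Hence $Q^T\lambda\le0$ and $\lambda q<0$, so $\lambda s<0$ on $X$. This is impossible because $X\neq\emptyset$.

A feasible linear complementarity problem with a positive semidefinite matrix is solvable [3], so $\bar z$ exists. The difference $d$ of two solutions satisfies $d(Q+C^TC)d\le0$, whence $Cd=0$.

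Put $w=h(x)$, $r=r(x)$, $\bar v=w-r$ and $\bar s=s(\bar z,\bar v)$. Then $(\bar z,\bar v)\in X$ and $\bar z\bar s=0$. The objective of (1.7) at this point is $E(r,r)=(\alpha-1)\|r\|^2$, which proves the upper bound.

For any $(z,v)\in X$, nonnegativity and (2.2) give

$$zs\ge(z-\bar z)(s-\bar s)\ge(r-a)(r-b).$$

The lower bound now follows from

$$(r-a)(r-b)+E(a,b)=\|r\|^2-r(a+b)+\frac\alpha2\big(\|a\|^2+\|b\|^2\big)\ge\Big(1-\frac1\alpha\Big)\|r\|^2.\tag{2.7}$$

$\square$

In the case of Theorem 2.1(iii), $r(x)$ is the natural residual $\min\{x,F(x)\}$.

**2.5 Remark** Let $h$ have Lipschitz constant $L$. Since $F(\bar z)-\bar s=C^T(h(x-r)-h(x)+r)$ and $\min\{\bar z,\bar s\}=0$, we have

$$\|\min\{\bar z,F(\bar z)\}\|\le(1+L)\|C\|\,\|r(x)\|.$$

A small value of $M$ thus yields an approximate solution of the NCP in all $n$ variables.

We next consider stationary points. The componentwise identity in the proof is the one used for MP by Cottle, Pang and Venkateswaran [4].

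**2.6 Theorem** Under the assumptions of Theorem 2.1, let $h$ be differentiable at $x$ and let $\nabla M(x,\alpha)=0$. Suppose that, for $d\in R^n$,

$$d_i(J(x)^Td)_i\le0\ \text{ for all } i\quad\Longrightarrow\quad Cd=0.\tag{2.8}$$

Then $M(x,\alpha)=0$. Condition (2.8) holds if $J(x)$ is a P-matrix or if $\nabla h(x)$ is positive definite.

**Proof** Let $(z,v)$ solve (1.7) with $w=h(x)$. Let $\lambda\ge0$ and $\nu\ge0$ be multipliers for the linear constraints $s\ge0$ and $z\ge0$. With $d:=z-\lambda$, the Karush–Kuhn–Tucker conditions are

$$s-\nu+Q^Td=C^T\xi,\qquad Cd=\eta,\tag{2.9}$$

together with $\lambda_is_i=\nu_iz_i=0$ for all $i$. Thus

$$d_i(s_i-\nu_i)=z_is_i+\lambda_i\nu_i\ge0.\tag{2.10}$$

By (2.4), $\xi=-\nabla h(x)^TCd$, so (2.9) gives $J(x)^Td=\nu-s$. From (2.10) and (2.8) we obtain $\eta=Cd=0$. Hence $\xi=0$ and $a=b=0$.

Multiplying the first equality of (2.9) by $d$ now gives $zs+\lambda\nu+dQd=0$. Therefore $zs=0$ and $M(x,\alpha)=0$.

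If $J(x)$ is a P-matrix, the premise of (2.8) forces $d=0$. If $\nabla h(x)$ is positive definite, summing the premise gives $dQd+(Cd)\nabla h(x)(Cd)\le0$, so $Cd=0$. $\square$

The second sufficient condition allows $\nabla F$ to be singular. The reduction can then remove local minima that $M_0$ has.

**2.7 Example** Let $F(z)=(z_1+z_2-9,\ z_1+z_2-11)$ and $\alpha=2$. The only solution is $(0,11)$. Near $(5,5)$ we have $M_0(z,2)=\frac34\|F(z)\|^2$, so $(5,5)$ is a local minimum point with value $3/2$.

Now take $Q=0$, $q=(-9,-11)$, $C=(1\ \ 1)$ and $h(x)=x$. By Theorem 2.6, the one-variable function $M(x,2)$ has the single stationary point $x=11$. There (1.7) returns $z=(0,11)$.

## 3. A Second Unconstrained Equivalent of NCP

The P-matrix in Theorem 2.6 cannot be replaced by a $P_0$-matrix. For $F(z)=(z-1)^3-1$, the point $z=1$ is stationary for $M_0$ but is not a solution [25]. We remove this defect by adding a logarithmic barrier to (1.7) and letting the value of the problem determine the barrier weight. Barriers are classical [8], and the related central path was studied for $P_0$ problems in [14]. An implicitly determined smoothing parameter occurs in Lieberman's regularized distance [17].

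Assume that

$$X^\circ:=\{(z,v)\mid z>0,\ s(z,v)>0\}\ne\emptyset.\tag{3.1}$$

This holds if $F(z)>0$ for some $z>0$, or if $C^Tv>0$ for some $v$. It can always be arranged with one more variable: append the row $e$ to $C$ and replace $h$ by $(x,x_{k+1})\mapsto(h(x),0)$. Neither $F$ nor the matrix (1.9) changes.

Let $\theta(\tau):=\tau-1-\log\tau\ge0$. For $p=(x,w)$ and $t>0$, put $\mu:=t/n$ and

$$\Phi(p,t):=\min_{(z,v)\in X^\circ}\ \Big\{\mu\sum_{i=1}^n\theta(z_is_i/\mu)+E(x-Cz,\ w-v)\Big\}.\tag{3.2}$$

Set $\omega(p):=0$ if $\Psi(p)=0$. Otherwise let $\omega(p)$ be the root $t>0$ of

$$\Phi(p,t)=3\alpha t.\tag{3.3}$$

Finally, define $N(x,\alpha):=\omega(x,h(x))$.

**3.1 Theorem** Let $F$ have the form (1.4), let (3.1) hold and let $\alpha>1$.

(i) Problem (3.2) is a convex program with a unique solution. Equation (3.3) has exactly one root when $\Psi(p)>0$, and

$$\frac{M(x,\alpha)}{6\alpha+2}\le N(x,\alpha)\le M(x,\alpha).\tag{3.4}$$

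In particular, $N(\cdot,\alpha)$ is nonnegative on $R^k$ and has zero set $\{Cz\mid z\in S\}$.

(ii) The function $\omega$ is real analytic where it is positive. It is differentiable everywhere, and $\nabla\omega$ is Lipschitz continuous with constant $(\alpha+1)^2$. Hence $N(\cdot,\alpha)$ is differentiable wherever $h$ is.

(iii) If $h$ is differentiable at $x$, $J(x)$ is a $P_0$-matrix and $\nabla N(x,\alpha)=0$, then $N(x,\alpha)=0$.

**Proof** We proceed in five steps.

*Step 1: The barrier problem.* The objective of (3.2) equals

$$zs+E(a,b)-\mu\sum_i\log z_i-\mu\sum_i\log s_i+t\log(t/n)-t.\tag{3.5}$$

By (2.1), its Hessian in $(z,v)$ dominates the diagonal matrix with entries $\mu/z_i^2$ in the $z$-block and $\alpha$ in the $v$-block. It is therefore positive definite.

On a level set of the objective, $Cz$ and $v$ are bounded, and each $z_is_i$ stays in a compact subset of $(0,\infty)$. Fix $(z^\circ,v^\circ)\in X^\circ$. By (2.2),

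$$zs^\circ+z^\circ s\le zs+z^\circ s^\circ-(Cz-Cz^\circ)(v-v^\circ).$$

So $z$ and $s$ are bounded, and their components are then bounded away from zero. The level set is a compact subset of $X^\circ$. Hence (3.2) has a unique solution. By the implicit function theorem, this solution and $\Phi$ are real analytic in $(p,t)$.

From now on $(z,v)$ denotes that solution, and $E$ stands for $E(a,b)$ there. Put

$$\tau_i:=z_is_i/\mu,\quad\lambda_i:=\mu/s_i,\quad\nu_i:=\mu/z_i,\quad d:=z-\lambda,\quad D:=\operatorname{diag}(s_i/z_i).$$

The optimality conditions have the form (2.9). Since $s-\nu=Dd$, they read

$$(Q+D)^Td=C^T\xi,\qquad Cd=\eta.\tag{3.6}$$

Differentiating the objective at the fixed minimizer gives

$$\nabla_p\Phi=(\xi,\eta),\qquad\Phi-t\,\frac{\partial\Phi}{\partial t}=E+zs-t.\tag{3.7}$$

*Step 2: Comparison of $\Phi$ and $\Psi$.* From $-\log\tau\le1/\tau-1$ we get $\theta(\tau)\le(\tau-1)^2/\tau$. Hence (3.6) yields

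$$\xi\eta=dQd+dDd\ge\mu\sum_i\frac{(\tau_i-1)^2}{\tau_i}\ge\Phi-E.$$

Direct expansion shows that $(\alpha-1)E-\xi\eta=\frac12\alpha(\alpha+1)\|a-b\|^2\ge0$. Consequently

$$E\le\Phi\le\alpha E.\tag{3.8}$$

By (2.9), $(z,v)$ minimizes over $R^n\times R^k$ the convex Lagrangian of (1.7) with the fixed multipliers $\lambda,\nu$. Since $\lambda s+\nu z=2t$, weak duality and the inclusion $(z,v)\in X$ give

$$zs+E-2t\le\Psi(p)\le zs+E.$$

Also $\tau\le2\theta(\tau)+2$ for all $\tau>0$, so $zs\le2(\Phi-E)+2t$. Combining these inequalities with (3.8), we obtain

$$\tfrac12\Psi(p)-t\le\Phi(p,t)\le\alpha\big(\Psi(p)+2t\big).\tag{3.9}$$

*Step 3: The root.* Let $\Psi(p)>0$. By (3.9), $\Phi(p,t)-3\alpha t$ is positive for $t<\Psi(p)/(6\alpha+2)$ and negative for $t>\Psi(p)$. So a root exists, and every root lies between these two numbers.

At a root, (3.8) gives $E\ge3t$. Then (3.7) gives

$$\gamma:=3\alpha-\frac{\partial\Phi}{\partial t}=\frac{E+zs-t}t\ge2.\tag{3.10}$$

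Thus $\Phi(p,t)-3\alpha t$ has a negative derivative at each of its zeros, and it can have only one. This proves $\Psi/(6\alpha+2)\le\omega\le\Psi$ and part (i).

*Step 4: Smoothness.* By (3.10) and the implicit function theorem, $\omega$ is real analytic on the open set where $\Psi>0$. There, with $t=\omega(p)$,

$$\nabla\omega=\frac{(\xi,\eta)}\gamma,\qquad\|\nabla\omega\|^2\le\frac{2(\alpha+1)E}4\le\frac32\alpha(\alpha+1)\,\omega.\tag{3.11}$$

We now bound the Hessian of $\Phi$ in $(p,t)$. By (3.5), the function $\Phi(p,t)-E(x,w)-t\log t$ is an infimum of affine functions, so it is concave.

The function $\Phi(p,t)-K(x,w)+t\log t$ is convex. Indeed, up to a term linear in $t$, it is the infimum over $X^\circ$ of

$$\big(zs+E(a,b)-K(x,w)\big)+\sum_i\mu\log\frac\mu{z_i}+\sum_i\mu\log\frac\mu{s_i}.$$

This expression is jointly convex in $(p,t,z,v)$, by (2.1) and the joint convexity of $\mu\log(\mu/\sigma)$ in $(\mu,\sigma)$.

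It follows that for every direction $(u,\delta)\in R^{2k}\times R$,

$$\big|(u,\delta)\nabla^2\Phi\,(u,\delta)\big|\le(\alpha+1)\|u\|^2+\delta^2/t.\tag{3.12}$$

Differentiating the identity $\Phi(p,\omega(p))=3\alpha\omega(p)$ twice along $u$ gives

$$\gamma\,u\nabla^2\omega\,u=(u,\delta)\nabla^2\Phi\,(u,\delta),\qquad\delta=u\nabla\omega.$$

By (3.10)–(3.12),

$$\|\nabla^2\omega\|\le\tfrac12(\alpha+1)\big(1+\tfrac32\alpha\big)\le(\alpha+1)^2$$

wherever $\omega>0$.

At a zero $\bar p$ of $\Psi$, Theorem 2.1(ii) gives $0\le\omega(p)\le\Psi(p)\le\frac12(\alpha+1)\|p-\bar p\|^2$. Hence $\nabla\omega(\bar p)=0$, and $\nabla\omega$ is continuous at $\bar p$ by (3.11).

On a segment that avoids the zeros of $\omega$, the Lipschitz estimate follows from the Hessian bound. On any other segment, apply the bound from one end up to the first zero, and from the last zero to the other end. The gradient vanishes at both of these zeros, so the estimate again follows. This proves (ii).

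*Step 5: Stationary points.* Suppose that $\nabla N(x,\alpha)=0$ but $t:=N(x,\alpha)>0$. By (3.11), $\xi+\nabla h(x)^T\eta=0$. Substitution in (3.6) gives

$$(J(x)+D)^Td=0.$$

Since $J(x)$ is a $P_0$-matrix and $D$ is positive diagonal, $d=0$. Then every $\tau_i$ equals $1$, and $\eta=\xi=0$, so $E=0$. Hence $\Phi=0$, contradicting (3.3). This proves (iii). $\square$

Step 3 also shows how to evaluate $N$. One may bisect the interval (3.4), solving one convex program at each step.

## 4. An Implicit Lagrangian for Maximal Monotone Operators

We now consider the inclusion

$$0\in h(x)+T(x),\tag{4.1}$$

where $h:R^k\to R^k$ is arbitrary and $T$ is a maximal monotone operator on $R^k$, not necessarily a subdifferential. Two classical results will be used. Minty's theorem [20] says that a monotone $T$ is maximal if and only if $I+T$ is onto. Fitzpatrick's theorem [9] provides, for maximal monotone $T$, a proper closed convex function $f$ on $R^k\times R^k$ such that

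$$f(y,u)\ge yu,\quad\text{with equality if and only if }u\in T(y).\tag{4.2}$$

Such functions have been used to build gap functions and variational principles [2, 11], and tractable representations of monotone mappings are developed in [13]. For any such $f$, define

$$g(y,v):=f(y,-v)+yv,\qquad\Psi_f(x,w):=\min_{y,v}\ \{g(y,v)+E(x-y,\ w-v)\},\tag{4.3}$$

and $M_f(x,\alpha):=\Psi_f(x,h(x))$. When $T=\partial\varphi$ and $f(y,u)=\varphi(y)+\varphi^*(u)$, the minimization separates in $y$ and $v$. Fenchel duality then gives the D-gap function of [21, 23, 26] with parameters $1/\alpha$ and $\alpha$.

**4.1 Theorem** Let $T$ be maximal monotone on $R^k$, let $f$ be a proper closed convex function satisfying (4.2), and let $\alpha>1$.

(i) $M_f(\cdot,\alpha)$ is nonnegative and vanishes exactly at the solutions of (4.1). It satisfies (2.6) with $r(x):=x-(I+T)^{-1}(x-h(x))$.

(ii) $\Psi_f$ is differentiable, and its gradient has Lipschitz constant $\alpha+1$.

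(iii) If $h$ is differentiable at $x$, $\nabla h(x)$ is positive definite and $\nabla M_f(x,\alpha)=0$, then $x$ solves (4.1).

**Proof** The minimum in (4.3) is attained because $g$ is proper, closed and nonnegative, and $E$ is positive definite. Identity (2.1) holds with $zs$, $zQz+qz$ and $Cz$ replaced by $g(y,v)$, $f(y,-v)$ and $y$. The proof of Theorem 2.1(ii) therefore gives (ii), with $\nabla\Psi_f=(\xi,\eta)$ computed from $a=x-y$ and $b=w-v$.

For (i), let $w=h(x)$, $r=r(x)$, $\bar y=x-r$ and $\bar v=w-r$. Then $-\bar v\in T(\bar y)$, so $g(\bar y,\bar v)=0$. This gives the upper bound in (2.6). Since $g(y,v)-yv$ is convex, for $0<\sigma<1$ we have

$$0\le g\big(\bar y+\sigma(y-\bar y),\ \bar v+\sigma(v-\bar v)\big)\le\sigma g(y,v)-\sigma(1-\sigma)(y-\bar y)(v-\bar v).$$

Dividing by $\sigma$ and letting $\sigma\to0$ gives $g(y,v)\ge(r-a)(r-b)$. The lower bound follows from (2.7). Finally, $r(x)=0$ is equivalent to (4.1).

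For (iii), let $(y,v)$ solve (4.3) with $w=h(x)$. Then $(\xi-v,\eta-y)$ is a subgradient at $(y,v)$ of the convex function $g(y,v)-yv$. The subgradient inequality can be written as

$$g(y',v')\ge g(y,v)-\xi\eta+(y'-y+\eta)(v'-v+\xi)\quad\text{for all }(y',v').$$

By Minty's theorem we can choose $(y',v')$ with $-v'\in T(y')$ and $y'-v'=y-\eta-v+\xi$. The left side is then zero, and the two factors in the last term are equal. Hence $\xi\eta\ge g(y,v)\ge0$.

Stationarity gives $\xi=-\nabla h(x)^T\eta$, so positive definiteness forces $\eta=0$. Thus $\xi=0$, $a=b=0$ and $g(y,v)=0$. Therefore $M_f(x,\alpha)=0$. $\square$

This allows the monotone part of (1.4) to be nonlinear and nondifferentiable.

**4.2 Corollary** Let $F(z)=F_0(z)+C^Th(Cz)$, where $F_0$ is continuous and monotone on $R^n_+$. Suppose that $C^Tv^\circ>0$ for some $v^\circ$. Then

$$T(y):=\{u\mid\text{for some }z\ge0:\ Cz=y,\ \ F_0(z)-C^Tu\ge0,\ \ z(F_0(z)-C^Tu)=0\}$$

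is maximal monotone. For $\alpha>1$, the corresponding function $M_f(\cdot,\alpha)$ is nonnegative on $R^k$, has zero set $\{Cz\mid z\in S\}$, and is differentiable wherever $h$ is.

**Proof** Take two points of the graph of $T$, with associated vectors $z,z'$. Put $s=F_0(z)-C^Tu$ and $s'=F_0(z')-C^Tu'$. Then

$$(y-y')(u-u')=(z-z')(F_0(z)-F_0(z'))+zs'+z's\ge0,$$

so $T$ is monotone.

Given $c\in R^k$, let $G(z):=F_0(z)+C^T(Cz-c)$. Since $C^Tv^\circ>0$, there is a $\delta>0$ with $\|Cz\|\ge\delta\|z\|$ for all $z\ge0$. Hence

$$zG(z)\ge z(F_0(0)-C^Tc)+\delta^2\|z\|^2>0$$

for all $z\ge0$ of large norm. A complementarity problem whose mapping is continuous and has this property is solvable [6, Section 2.2]. Its solution $z$ satisfies $c-Cz\in T(Cz)$. Thus $I+T$ is onto and $T$ is maximal.

Finally, $-h(x)\in T(x)$ says exactly that $x=Cz$ for some $z\in S$. Now apply Theorem 4.1. $\square$

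Unlike Theorem 2.1, this corollary does not guarantee that the function is easy to evaluate. That depends on having a tractable $f$.

## 5. Concluding Remarks

The implicit Lagrangian and the quadratic program for a monotone linear complementarity problem are the two extreme cases of one construction. For a mapping of the form (1.4) with $X\ne\emptyset$, it gives an exact unconstrained reformulation in $k$ variables for every $\alpha>1$. The differentiability, residual bounds and P-matrix theorem of the implicit Lagrangian all remain valid. With at most one further variable, the stationary point result holds for $P_0$-matrices. The price of the reduction is a convex quadratic program for each value of $M$, and a scalar search over convex programs for each value of $N$. We have not tested when this exchange pays in computation. Two questions arise.

**5.1 Question:** Is there a function of $k$ variables with the properties in Theorem 3.1 when $X$ is nonempty but $X^\circ$ is empty?

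**5.2 Question:** For a linear complementarity problem with a P-matrix $A$, Corollary 2.2 and Theorem 2.6 give a function of $k$ variables with exactly one stationary point, where $k$ is the number of negative eigenvalues of $A+A^T$. Can this point be found in polynomial time for each fixed $k$?
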